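# Mixing Time of Top–Down Sampling from the Forest of All Bracketings

Claude

*Autonomous unpublished manuscript*

*We determine how slowly the top–down sampler of Chung, Fang, Gildea, and Štefankovič (2014) converges when the forest holds all binary bracketings of $n$ words and the desired distribution over trees is uniform. The sampler saves work by updating only the variables in its current tree. Its worst-case mixing time turns out to be $\exp(\Theta(n\log\log n/\log n))$ sweeps. It is also slow in equilibrium. For every $\varepsilon>0$ there is an $\alpha>0$ such that a stationary run of $n^{\alpha\log n/\log\log n}$ sweeps visits, on average, at most $n^{1/2+\varepsilon}$ of the $\Theta(n^2)$ spans of length between $n/4$ and $n/2$. If the unused variables are updated too, the mixing time is polynomial. We extend the worst-case bounds to uniform sampling from the phrase decomposition forests of one-to-one word alignments.*

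## 1. Introduction

Learning tree fragments when the trees themselves are hidden requires sampling from a packed forest. Chung et al. (2014) do this without inside probabilities, by storing a choice of hyperedge at every node and running a Gibbs sampler on these choices. Peng and Gildea (2014) build a type-based sampler on the same representation. Because most nodes lie outside the current tree, Chung et al. propose a top–down schedule that skips them, and they prove that it converges in the limit. We ask what the skipping costs. We consider the forest of a monotone alignment, which contains every binary bracketing, together with the uniform distribution over trees.

Earlier work might suggest that the cost is small. The order of updates can change the mixing time of a Gibbs sampler by polynomial factors (He et al. 2016), but fixed orders and random scan are polynomially equivalent (Gaitonde and Mossel 2024). Uniform bracketings can be sampled by local rotations in polynomial time (Molloy, Reed, and Steiger 1999; McShine and Tetali 1999; Eppstein and Frishberg 2023; Alev et al. 2026). The stored choices are auxiliary variables of the kind used by Carlin and Chib (1995). For mixture models, Douc, Maire, and Olsson (2014) study the opposite economy, omitting the update of the active variable, and report only a small loss. None of this work covers the top–down schedule, in which the state determines which variables may be updated. We know of no previous determination of its mixing time.

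After setting up the sampler in Section 2, we prove in Section 3 that its worst-case mixing time is
$$\exp\big(\Theta(n\log\log n/\log n)\big).$$
The lower bound uses a carefully chosen starting state, so in Section 4 we start from a perfect sample instead. A pebbling argument shows that, for a superpolynomial number of sweeps, the sampler then sees hardly more spans of length between $n/4$ and $n/2$ than a single tree contains.

Section 5 shows that the schedule is responsible: the same Gibbs updates, applied to all variables, mix in polynomial time. Section 6 treats arbitrary one-to-one alignments. All results concern the uniform distribution over trees, and all are asymptotic, with large constants.

## 2. Sampling Bracketings from a Forest

Consider four words $a,b,c,d$ and the current tree $(ab)(cd)$. Moving the root split to just after $a$ produces either $a(b(cd))$ or $a((bc)d)$. The outcome is decided by the variable stored at the span $bcd$, which cannot change until $bcd$ enters the tree. In a large forest, a move exposes whole subtrees of such stale variables. If these subtrees do not resemble samples from the desired distribution, the move is very unlikely. The sampler therefore has to prepare a large move by first visiting the smaller spans involved.

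### 2.1 The Sampler

The nodes of the forest $F_n$ are the **spans** $v=[i,j]$ with $0\le i<j\le n$, of size $|v|=j-i$. Spans of size one are leaves, and two spans are disjoint if they share no word. Every other span has a variable $z_v\in\{i+1,\dots,j-1\}$ giving its split point. A variable $z_u$ is **inside** $v$ if $u\subseteq v$.

Following the variables down from $v$ gives a tree $\tau_v(z)$, whose **density factor** is
$$W_v(z)=\prod_{u\in\tau_v(z),\ |u|\ge2}(|u|-1).$$
We drop the subscript at the root $[0,n]$.

**Table 1.** Notation

| Symbol | Meaning |
|---|---|
| $T_m$ | number of binary trees with $m$ leaves |
| $U$ | distribution making all variables independent and uniform |
| $\pi$ | stationary distribution of the sampler |
| $\varphi(n)$ | $n\log\log n/\log n$ for $n\ge16$, and $\varphi(16)$ for smaller $n$ |

Under $U$, each tree below $v$ has probability $1/W_v$. Thus $\mathbb E_UW_v=T_{|v|}$, as in the estimator of Knuth (1975), and reweighting $U$ by $W_v/T_{|v|}$ makes $\tau_v$ uniform. The density factor counts trees only in this average sense. Its typical values under $U$ and under the uniform distribution over trees differ exponentially (Fill 1996).

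For a uniform target, Equation (2) of Chung et al. becomes
$$\pi(z)=U(z)W(z)/T_n.$$
Under $\pi$, the tree $\tau(z)$ is uniform, and given the tree, the remaining variables are independent and uniform. A **sweep** is a call of Algorithm 1 at the root.

> **Algorithm 1** Sweep($v$)
> If $v$ is a leaf, return.
> Resample $z_v$, choosing each value with probability proportional to the resulting $W_v(z)$.
> Call Sweep on the left child of $v$, and then on the right child.

Updates in disjoint subtrees commute, so a breadth-first sweep has the same law. We omit the variables that mark fragment boundaries, since under a uniform target they do not affect the tree. The **mixing time** is the least number of sweeps that brings the chain within total variation distance $1/4$ of $\pi$ from every starting state.

Given $z\sim\pi$, its **shadow** $\tilde z$ is obtained by redrawing uniformly the variables at the nodes of $\tau(z)$. The shadow has law $U$, is independent of $\tau(z)$, and agrees with $z$ off the tree.

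### 2.2 Counting Trees

The Catalan numbers satisfy
$$\tfrac12\,4^{m-1}m^{-3/2}\le T_m\le4^{m-1}m^{-3/2}.\tag{1}$$
Let $t$ be a uniform tree with $n$ leaves. Contracting disjoint spans $q_1,\dots,q_d$ to leaves gives
$$\Pr(q_1,\dots,q_d\in t)=\frac{T_{n-\sum_i(|q_i|-1)}\prod_iT_{|q_i|}}{T_n}\le2n^{3/2}\prod_i|q_i|^{-3/2}.\tag{2}$$
For a single span $q$ of size $k$,
$$\tfrac14n^{-3/2}\le\Pr(q\in t)\le2\Big(\frac n{k(n-k+1)}\Big)^{3/2}.\tag{3}$$
The upper bound is at most $6k^{-3/2}$ when $k\le n/2$. By (1), every root split has probability at least $1/(2n^{3/2})$, and the split at $\lfloor n/2\rfloor$ has probability $O(n^{-3/2})$.

Summing (3) over spans shows that, for an absolute constant $\kappa$,
$$\mathbb E\log W(t)\le2n^{3/2}\sum_{k=2}^nk^{-3/2}(n-k+1)^{-1/2}\log k\le\kappa n.\tag{4}$$

### 2.3 Recognizing Stale Subtrees

Fix an integer $\ell\ge2^{16}$, and call a span **big** if its size is at least $\ell$. Let $R_v$ count the big nodes of $\tau_v$. Define the **score**
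$$S_v=\sum_{\text{big }u\in\tau_v}(\xi_u-\tfrac14),$$
where $\xi_u$ indicates that $u$ has a leaf as a child. Clearly $|S_v|\le|v|$. If $v$ is big, the maximal non-big nodes of $\tau_v$ partition $v$ into $R_v+1$ spans, so
$$R_v\ge|v|/\ell-1.\tag{5}$$
Uniform trees have high scores, while trees drawn from $U$ have low scores.

**Lemma 1**
(a) If $\tau_v$ is a uniform tree, then $\mathbb E\exp(-S_v+R_v/8)\le1$.
(b) For $0<\theta\le1$, we have $\mathbb E_U\exp(\theta(S_v+R_v/8))\le1$.

**Proof**
In both models, the two subtrees below a split are independent and follow the same model. By induction, it suffices to bound the expected factor contributed by one big node $u$, of size $m$.

In (a), $\Pr(\xi_u=1)=2T_{m-1}/T_m\ge1/2$, so the factor has mean at most $e^{3/8}(1+e^{-1})/2<1$. In (b), $\Pr(\xi_u=1)=2/(m-1)$ and $e^\theta-1\le2\theta$, so the mean is at most $\exp(-\theta/8+4\theta/(m-1))\le1$. ■

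## 3. Worst-Case Mixing Time

Let $c=\lfloor n/2\rfloor$, and say that $[i,j]$ is **crossing** if $i<c<j$. While the root splits at $c$, no other crossing variable is ever updated.

The rate comes from a balance between two effects. Suppose that a move of the root would expose $n/s$ stale subtrees of size $s$. Their low density factors cost $e^{\Theta(n)}$, while the crossing nodes above them contribute about $n^{n/s}$. The move is therefore blocked once $s$ is a large multiple of $\log n$. Preparing the subtrees in advance costs a power of $s$ for each, or $e^{\Theta(\varphi(n))}$ in total. We now make both directions rigorous.

### 3.1 Building a Trap

**Lemma 2**
For large $n$, there is a starting state such that, after any given number of sweeps up to $e^{\Omega(\varphi(n))}$, the root splits at $c$ with probability at least $3/4$.

**Proof**
Take $\ell=2^{16}$ and $s=\lceil200\ell\log n\rceil$, and call $c+s\mathbb Z$ the grid. Let $A$ be the set of states in which the root splits at $c$ and every other crossing span $[i,j]$ splits as follows:

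- at the first grid point after $i$, if $c-i\ge j-c$;
- at the last grid point before $j$, otherwise.

Start from $\pi(\cdot\mid A)$. The sampler with root updates suppressed preserves this distribution. Couple the two samplers until the root first moves. The probability that this happens within $t$ sweeps is at most $t\sum_{k\ne c}p_k$, where
$$p_k=\mathbb E_{\pi(\cdot\mid A)}\min\{1,\,W(z^k)/W(z)\}$$
and $z^k$ is $z$ with the root split changed to $k$. It suffices to show that $p_k\le e^{-\Omega(\varphi(n))}$ for every $k$, since averaging then yields a single starting state. We treat $k>c$; the other case is the same with the two halves exchanged.

In $\tau(z^k)$, the noncrossing children of crossing nodes are $[k,n]$ and the spans obtained by cutting $[0,k]$ at the grid points. Call these the pieces. There are at most $n/s+2$ crossing nodes, so
$$W(z^k)\le n^{n/s+2}\prod_{\text{pieces }p}W_p(z).$$
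Let $B$ be the set of pieces of size $s$ within $[0,c]$. Put $S=\sum_{p\in B}S_p$ and $R=\sum_{p\in B}R_p$. Since $|B|\ge n/(3s)$, (5) gives $R\ge r:=n/(6\ell)$. We bound $p_k$ separately on the events $S\le r/16$ and $S>r/16$.

*Low scores.* Under $\pi(\cdot\mid A)$, the noncrossing variables have density $W(z)/((n-1)T_cT_{n-c})$ with respect to $U$. Reweighting $U$ by $\prod_pW_p/T_{|p|}$ makes the trees on the pieces independent and uniform. Hence (1) and Lemma 1(a) give
$$\mathbb E\Big[\frac{W(z^k)}{W(z)};\ S\le\frac r{16}\Big]\le n^{n/s+2}\,\frac{\prod_pT_{|p|}}{T_cT_{n-c}}\,e^{-r/16}\le n^5e^{-n/(200\ell)}.$$

*High scores.* The variables inside $[0,c]$ follow the stationary distribution for $F_c$. Let $t_0$ be their tree and $\tilde z$ their shadow. Descend from each $p\in B$ through big nodes, following $z$ and stopping at nodes of $t_0$. The big nodes where we stop form a family $Q\subseteq t_0$ of disjoint spans. Above $Q$, the states $z$ and $\tilde z$ agree, so
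$$S(z)\le S(\tilde z)+2\sum_{q\in Q}|q|.$$
Set $\theta=(\log s)/(8s)$. Writing $e^{2\theta|q|}=1+(e^{2\theta|q|}-1)$ and expanding the product over $Q$, we get
$$e^{\theta S(z)}\le e^{\theta S(\tilde z)}\sum_{Q'}\mathbf 1\{Q'\subseteq t_0\}\prod_{q\in Q'}(e^{2\theta|q|}-1).$$
Here $Q'$ ranges over all families of disjoint big nodes of the trees $\tau_p(\tilde z)$, $p\in B$. Averaging over $t_0$ with (2) bounds the right side by
$$2n^{3/2}e^{\theta S(\tilde z)}\prod_q\Big(1+|q|^{-3/2}(e^{2\theta|q|}-1)\Big),$$
where $q$ runs over the big nodes of those trees.

For $\ell\le m\le s$ we have $e^{2\theta m}\le m^{1/4}$, because $(\log x)/x$ is decreasing in this range. Therefore
$$m^{-3/2}(e^{2\theta m}-1)\le2\theta m^{-1/4}\le\theta/8,$$
and the last product is at most $e^{\theta R(\tilde z)/8}$. Lemma 1(b) now gives $\mathbb Ee^{\theta S(z)}\le2n^{3/2}$. It follows that
$$\Pr(S>r/16)\le2n^{3/2}e^{-\theta r/16}=e^{-\Omega(\varphi(n))}.\qquad■$$

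### 3.2 Reducing Sweeps to Single Updates

For a function $f$ of the state, let $\operatorname{Var}_vf$ be its conditional variance under $\pi$ given all variables except $z_v$. Define
$$D(f)=\sum_v\mathbb E_\pi\big[\mathbf 1\{v\in\tau\}\operatorname{Var}_vf\big].$$
Let $\Gamma_n\in[1,\infty]$ be the least number such that $\operatorname{Var}f\le\Gamma_nD(f)$ for every $f$ on every $F_m$ with $m\le n$.

Write $z\sim z'$ if the two states differ only at one node of $\tau(z)$. Comparing $f(z)$ and $f(z')$ with their common conditional mean, and using that each variable has at most $n$ values, gives
$$\sum_{z\sim z'}\min\{\pi(z),\pi(z')\}\,(f(z)-f(z'))^2\le4nD(f).\tag{6}$$

The next lemma is a weak form of a result of Gaitonde and Mossel (2024). We include its short proof.

**Lemma 3**
Let $K_1,\dots,K_N$ be conditional expectations on $L^2(\pi)$, and suppose that $\operatorname{Var}f\le\Gamma\sum_i\|f-K_if\|^2$ for all $f$. Then the chain $K_1\cdots K_N$ is within distance $\eta$ of $\pi$ after $O(N^2\Gamma\log(1/(\eta\pi_{\min})))$ steps, from any start.

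**Proof**
Let $f$ have mean zero. Put $f_0=f$ and $f_i=K_{N+1-i}f_{i-1}$. By orthogonality,
$$\Delta:=\|f\|^2-\|f_N\|^2=\sum_i\|f_i-f_{i-1}\|^2.$$
Since $f_i$ lies in the range of $K_{N+1-i}$, we have $\|f-K_{N+1-i}f\|^2\le\|f-f_i\|^2\le N\Delta$. Thus $\|f\|^2\le N^2\Gamma\Delta$, and each step multiplies the squared norm by at most $1-1/(N^2\Gamma)$. Apply this to centered indicator functions and use $\|f\|_\infty\le\pi_{\min}^{-1/2}\|f\|$. ■

A sweep has this form. Let $K_i$ update the $i$th nonleaf node of the current tree in preorder. The variables at earlier nodes determine which node this is, so $K_i$ is a conditional expectation, and $\sum_i\|f-K_if\|^2=D(f)$. Since $\log(1/\pi_{\min})=O(n^2\log n)$, it remains to bound $\Gamma_n$.

### 3.3 Preparing Several Trees at Once

We first show that no trap can do much more than the one in Lemma 2.

**Lemma 4**
Let a span $u$ of size at most $n$ be cut into at most three parts, and let $y$ denote the variables inside the parts. For any six assignments $x_0,\dots,x_5$ to the other variables inside $u$,
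$$\mathbb E_{y\sim U}\min_hW_u(x_h,y)\ge4^{|u|}e^{-O(\varphi(n))}.$$

**Proof**
Since $W_u\ge1$, we may assume that $n$ is large. For each $h$, descend from $u$ following $x_h$, and stop at spans contained in a part. Call these spans the $h$-pieces, and let $b_h$ be their number.

Each of the $b_h-1$ nodes passed has one of the two cut points in its interior, so these nodes are covered by two chains of nested spans. One chain has at least $r_h=\lceil(b_h-1)/2\rceil$ nodes, all of different sizes. Hence
$$W_u(x_h,y)\ge r_h!\prod_{h\text{-pieces }p}W_p(y).$$

Put $s=(\log n)/(48\kappa)$, and call a piece long if its size exceeds $s$. Cut $u$ at the boundaries of the parts and at the endpoints of all long pieces, for all $h$. This gives $M=O(n/s)$ **cells**.

Split each long piece recursively into its cells, always dividing a union of $r$ cells after the first $\lceil r/2\rceil$ of them. This rule depends only on the span being split, so the prescriptions for different $h$ are consistent. Let $E$ be the event that $y$ makes all these splits. It involves no variable inside a cell.

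To bound $U(E)$, consider a long piece $p$ with $r$ cells. For $j\ge1$, the spans split at depth $\lceil\log_2r\rceil-j$ are disjoint and number at most $2r/2^j$. Using $\log|v|\le\log(2^js)+|v|/(2^js)$ and summing over $j$, the spans split within $p$ satisfy
$$\sum_v\log|v|\le2r\log(4s)+|p|/s.$$
Summing over all long pieces gives
$$-\log U(E)=O(M\log s+n/s)=O(\varphi(n)).$$
Likewise $\sum_q\log|q|\le M\log s+n/s$, where $q$ runs over the cells. So (1) gives $\prod_qT_{|q|}\ge4^{|u|}e^{-O(\varphi(n))}$.

Let $X_h$ be the sum of $\log W_q$ over the cells that lie in no long $h$-piece. These cells have total size at most $sb_h$. On $E$, we have
$$W_u(x_h,y)\ge r_h!\,e^{-X_h}\prod_qW_q(y).$$
Consequently,
$$\mathbb E_U\min_hW_u(x_h,y)\ge U(E)\Big(\prod_qT_{|q|}\Big)\,\mathbb E^*\min_h\big(r_h!\,e^{-X_h}\big),$$
where $\mathbb E^*$ places independent uniform trees on the cells.

By (4) and Markov's inequality, with probability at least $1/2$ all six values satisfy
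$$X_h\le12\kappa sb_h=\tfrac14b_h\log n.$$
In that case, since $b_h\le2r_h+1$ and $x^r/r!\le e^x$,
$$r_h!\,e^{-X_h}\ge n^{-1/4}\,r_h!\,(\sqrt n)^{-r_h}\ge n^{-1/4}e^{-\sqrt n}=e^{-O(\varphi(n))}.\qquad■$$

### 3.4 Shortening the Spine

We next reduce the problem to forests of half the size, in the spirit of Markov chain decomposition (Jerrum et al. 2004) and the central-triangle argument of Molloy, Reed, and Steiger (1999). The added difficulty is that a node must hold a uniform value when it leaves the tree, because it keeps that value afterward.

**Lemma 5**
For $n\ge3$, $\ \Gamma_n\le e^{O(\varphi(n))}\,\Gamma_{\lceil n/2\rceil}$.

**Proof**
As $\varphi$ and $\Gamma$ are nondecreasing, it suffices to consider functions on $F_n$ itself.

The crossing nodes of $\tau(z)$ form a chain $u_0\supset\dots\supset u_j$, which we call the **spine**. Here $u_0$ is the root and $u_j$ splits at $c$. The noncrossing children of spine nodes are the **limbs**, each of size at most $\lceil n/2\rceil$. The **class** of $z$ consists of the states that agree with $z$ on all variables not inside a limb.

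Conditioned on a class, $\pi$ is the product of the stationary distributions for the limbs. Let $g$ be the conditional mean of $f$ given the class. Tensorization of variance gives
$$\mathbb E(f-g)^2\le\Gamma_{\lceil n/2\rceil}D(f).\tag{7}$$
It remains to bound $\operatorname{Var}g$.

*Routes.* From a class $C$ with spine $u_0,\dots,u_j$, we allow two kinds of route.

- If $j\ge1$, a **shortening** route sets $z_{u_j}$ to a chosen value and then sets $z_{u_{j-1}}=c$.
- If $j=0$, an **editing** route changes the variable at a chosen crossing span $v=[i,k]$ other than the root. It sets the root variable to $k$ if $k<n$, and then sets $z_{[0,k]}=i$ if $i>0$. Now $v$ is in the tree. The route sets $z_v$ to a chosen value and then undoes the earlier changes in reverse order.

A route $\rho$ is a list of at most five instructions, fixed across $C$, each applying to a crossing node of the current tree. It takes $z\in C$ through states $z^{(0)}=z,z^{(1)},\dots,z^{(H)}$. Every old limb lies within a final limb, so all the final states belong to one class $\rho C$.

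Let $u=u_{j-1}$ for a shortening route, and let $u$ be the root for an editing route. Then $u$ is a union of at most three limbs, it stays in the tree throughout, and only the factor $W_u$ of $W$ changes. The $U$-average of $W_u(z)$ over the variables inside those limbs is at most $n^24^{|u|}$. Lemma 4 therefore gives
$$\sum_{z\in C}\min_h\pi(z^{(h)})\ge e^{-O(\varphi(n))}\pi(C).\tag{8}$$
For each $z\in C$, the Cauchy–Schwarz inequality gives
$$(g(C)-g(\rho C))^2\le7\Big[(f-g)^2(z^{(0)})+(f-g)^2(z^{(H)})+\sum_{h=1}^H\big(f(z^{(h)})-f(z^{(h-1)})\big)^2\Big].$$
Multiply by $\min_h\pi(z^{(h)})$ and sum over $z$, $C$, and $\rho$. There are $n^{O(1)}$ possible instruction lists. Given a list, an index $h$, and $z^{(h)}$, there are at most $n^5$ possibilities for $z$. Thus each state and each adjacent pair occurs $n^{O(1)}$ times. By (6), (7), and (8),
$$\Xi:=\sum_{C,\rho}\pi(C)\,(g(C)-g(\rho C))^2\le e^{O(\varphi(n))}\,\Gamma_{\lceil n/2\rceil}D(f).\tag{9}$$

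*Connecting the classes.* Draw $Z_0$ from $\pi$. If the spine of $Z_i$ is just the root, let $Z_{i+1}=Z_i$. Otherwise take a shortening route $\rho$ with a uniformly chosen value, and draw $Z_{i+1}$ from $\pi$ conditioned on $\rho C$, where $C$ is the class of $Z_i$.

Under $\pi$ conditioned on a spine, the variables that are neither on the spine nor inside a limb are independent and uniform. Our step preserves this property, because the departing spine node receives a uniform value. Hence, given the spine of $Z_0$, each $Z_i$ has the law of $\pi$ conditioned on the correspondingly shortened spine.

For $Z_i$ to have spine $u_0,\dots,u_j$, the spine of $Z_0$ must begin with these nodes. Given that it does, it ends there with probability at least $1/(2n^{3/2})$, by Section 2.2. So the law of each $Z_i$ is at most $2n^{3/2}\pi$, and
$$\mathbb E\big(g(Z_i)-g(Z_{i+1})\big)^2\le2n^{3/2}\,\Xi.$$

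The spine of $Z_n$ is just the root. Its class is determined by the other crossing variables, which are independent and uniform. Redrawing one of them corresponds to an editing route, so the inequality of Efron and Stein (1981) gives $\operatorname{Var}g(Z_n)\le2n^{3/2}\Xi$. Therefore
$$\operatorname{Var}g\le2\,\mathbb E\big(g(Z_0)-g(Z_n)\big)^2+2\operatorname{Var}g(Z_n)\le n^{O(1)}\,\Xi.$$
Since $\operatorname{Var}f=\mathbb E(f-g)^2+\operatorname{Var}g$, the lemma follows from (7) and (9). ■

We can now determine the rate.

**Theorem 1**
With the uniform distribution over trees, the mixing time of the top–down sampler on $F_n$ is $\exp(\Theta(n\log\log n/\log n))$ sweeps. The lower bound holds even if only the tree is observed.

**Proof**
A uniform tree splits at $c$ with probability $O(n^{-3/2})$, so Lemma 2 gives the lower bound. For the upper bound, iterate Lemma 5 down to $\Gamma_2=1$. Since $\varphi(\lceil n/2\rceil)\le0.6\,\varphi(n)$ for large $n$, we obtain $\Gamma_n\le e^{O(\varphi(n))}$. Lemma 3 completes the proof. ■

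## 4. Sampling in Equilibrium

A random state is unlikely to contain the trap of Section 3.1, but there is a second obstacle. A span enters the tree only together with the two children named by its stored variable, so the sampler must hold one child while it obtains the other. This resembles the pebble game on binary trees (Paterson and Hewitt 1970) and the energy barriers of the East model (Aldous and Diaconis 2002). Unlike in pebbling, the children of a node may change whenever it is visited. We therefore use nested time intervals during which they cannot.

Fix $\varepsilon\in(0,1)$, a large $n$, and a span $v$ with $n/4\le|v|\le n/2$. Set
$$\delta=\frac\varepsilon4,\qquad\ell=\lceil n^{1-\delta}\rceil,\qquad L=\ell\log^3n,\qquad\lambda=\log n,\qquad d=\Big\lfloor\frac{\delta\log n}{4\log\log n}\Big\rfloor.$$
Big spans and scores now refer to this $\ell$. A span $w$ is **active** in $z$ if $\tau_w(z)$ contains a big node of the current tree $\tau(z)$. It is **balanced** if both of its children have size at least $|w|/\lambda$.

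Call $z$ **exceptional** if any of the following holds.

1. Some span $w$ with $|w|\ge L$ is inactive with $S_w>0$, or belongs to $\tau(z)$ with $S_w\le0$.
2. Some path in $\tau_v(z)$ leads from $v$ to its first node of size below $\lambda L$, avoids $\tau(z)$, takes the larger child at every unbalanced node, and leaves fewer than $d$ balanced nodes on the way.
3. Descending from $v$ according to $z$, and stopping at nodes of $\tau(z)$, one stops at $d$ or more big nodes.

**Lemma 6**
Under $\pi$, a state is exceptional with probability $\exp(-\Omega_\varepsilon(\log^2n/\log\log n))$. The span $v$ is active with probability at most $6n^{-3/2+5\delta/2}$.

**Proof**
*Condition 1.* An inactive span has the same score in $z$ as in the shadow $\tilde z$. Given that $w\in\tau(z)$, the tree $\tau_w$ is uniform. By (5) and both parts of Lemma 1, the probability is at most $2n^2\exp(-(\log^3n-1)/8)$.

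*Condition 2.* The path also occurs in $\tau_v(\tilde z)$. It reduces the size by a factor of at least $n/(4\lambda L)\ge n^{\delta/2}$. Its balanced steps account for a factor of at most $\lambda^d\le n^{\delta/4}$. Each unbalanced step accounts for a factor of at most $e^{2/\lambda}$, so there are at least $k=\lceil\delta\log^2n/8\rceil$ such steps.

Record each step as unbalanced, balanced-left, or balanced-right, up to the $k$th unbalanced step. The record has length less than $2k$, so there are at most $9^k$ records. Under $U$, each node is unbalanced with probability at most $4/\lambda$, whatever happened above it. The total probability is at most $(36/\lambda)^k=\exp(-\Omega_\varepsilon(\log^2n))$.

*Condition 3.* The nodes where we stop are disjoint, and they belong to both $\tau_v(\tilde z)$ and $\tau(z)$. These two trees are independent. By (2) and $\ell\ge n^{3/4}$, the probability is at most
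$$n^d\cdot2n^{3/2}\ell^{-3d/2}\le2n^{3/2-d/8}.$$

*Activity.* If $v$ is active, the same descent stops at one or more big nodes. For $m=|w|\ge\ell$, the mean $\mu(m)=\mathbb E_UR_w$ satisfies
$$\mu(m)=1+\frac2{m-1}\sum_{a=\ell}^{m-1}\mu(a),$$
whose solution is $\mu(m)=2m/\ell-1$. By (3), the probability that $v$ is active is thus at most $(n/\ell)\cdot6\ell^{-3/2}\le6n^{-3/2+5\delta/2}$. ■

In the next lemma, time advances by one at each single update.

**Lemma 7**
If $v$ is inactive at time zero and later enters the tree, then the run has passed through an exceptional state by that time.

**Proof**
Suppose that no state up to that time is exceptional. Call $[a,b]$ an **episode** of a big span $w$ if $w$ is inactive at time $a$, and $b$ is the first later time at which $w$ is in the tree. The variable $z_w$ is constant during an episode.

If $|w|\ge L$, then $b\ge a+2$. Indeed, the update made just after time $a$ is at a node of the current tree, and hence not at a big node of $\tau_w$. It leaves $S_w$ unchanged. If $b=a+1$, Condition 1 would therefore hold at time $a$ or at time $b$.

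We construct spans $w_0=v,w_1,\dots$ with nested episodes $[a_i,b_i]$, starting from $a_0=0$. Suppose that $|w_i|\ge\lambda L$. Both children of $w_i$ are inactive at time $a_i$, and both are in the tree at time $b_i$.

- If $w_i$ is unbalanced, let $w_{i+1}$ be its larger child, and let $a_{i+1}=a_i$.
- If $w_i$ is balanced, both children are big, and hence active at time $b_i$. Let $a_{i+1}$ be the last time in $[a_i,b_i]$ at which one of them is inactive, and let $w_{i+1}$ be such a child. Its sibling is active throughout $(a_{i+1},b_i]$.

In either case $|w_{i+1}|\ge L$, and $w_{i+1}$ has an episode $[a_{i+1},b_{i+1}]\subseteq[a_i,b_i]$. Stop at the first $r$ with $|w_r|<\lambda L$.

The time $a_r+1$ lies strictly inside all these episodes. At that time $w_0,\dots,w_r$ is a path in $\tau_v$ that avoids the current tree. Since Condition 2 fails, at least $d$ of $w_0,\dots,w_{r-1}$ are balanced. Each of them has an active child off the path, and these children are disjoint. So Condition 3 holds, a contradiction. ■

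**Theorem 2**
For every $\varepsilon\in(0,1)$ there is an $\alpha>0$ such that the following holds for large $n$. Start the top–down sampler for uniform trees on $F_n$ from $\pi$, and run it for at most $n^{\alpha\log n/\log\log n}$ sweeps. Then each span of size between $n/4$ and $n/2$ appears in the tree at some point of the run with probability at most $n^{-3/2+\varepsilon}$.

**Proof**
Every single update preserves $\pi$. For a run of $t$ sweeps, Lemmas 6 and 7 and a union bound give probability at most
$$6n^{-3/2+5\varepsilon/8}+nt\exp\big(-\Omega_\varepsilon(\log^2n/\log\log n)\big).$$
This is at most $n^{-3/2+\varepsilon}$ if $\alpha$ is small enough. ■

The whole run therefore sees at most $n^{1/2+\varepsilon}$ such spans on average. By (3), a single uniform tree already contains $\Theta(\sqrt n)$ of them on average, and $O(n^{3/2}\log n)$ independent trees contain all $\Theta(n^2)$ of them with high probability. Marginal probabilities estimated by averaging over the run will be exactly zero for almost all of these spans.

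## 5. Comparison of Sampling Schedules

We compare the top–down schedule with two others that have the same stationary distribution. The **standard** schedule applies the Gibbs update to every variable in a fixed order. The **refreshed** schedule follows each top–down sweep by redrawing all variables outside the tree uniformly. In an implementation, each redraw can be postponed until the variable is next read.

We use the fact that the lazy random rotation walk on binary trees mixes in polynomial time (McShine and Tetali 1999). It implies that, for every function $G$ of a uniform tree,
$$\operatorname{Var}G\le\frac{n^{O(1)}}{T_n}\sum_{t,t'}(G(t)-G(t'))^2,\tag{10}$$
where the sum is over pairs of trees related by one rotation.

**Theorem 3**
With the uniform distribution over trees on $F_n$, the standard and refreshed schedules both mix in $n^{O(1)}$ sweeps.

**Proof**
Let $G=\mathbb E_\pi[f\mid\tau]$. Suppose that a rotation at $u$ turns $t$ into $t'$, replacing the node $q$ by $q'$. Consider the states $z$ with tree $t$ in which $z_{q'}$ equals the split of $q'$ in $t'$. Changing $z_u$ takes each of them to a state $z'$ with tree $t'$, and
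$$\sum_z\min\{\pi(z),\pi(z')\}=\frac1{T_n\max\{|q|-1,\,|q'|-1\}}\ge\frac1{nT_n}.$$
It follows that
$$\frac{(G(t)-G(t'))^2}{3nT_n}\le\sum_z\Big[\pi(z)(f-G)^2(z)+\pi(z')(f-G)^2(z')+\min\{\pi(z),\pi(z')\}(f(z)-f(z'))^2\Big].$$
Each tree admits fewer than $n$ rotations. Summing, and applying (6) and (10), gives
$$\operatorname{Var}f\le n^{O(1)}\big(\mathbb E(f-G)^2+D(f)\big).$$
Refreshing is the conditional expectation given $\tau$, so Lemma 3 applies directly to the refreshed schedule.

Given $\tau$, the unused variables are independent. The Efron–Stein inequality therefore gives $\mathbb E(f-G)^2+D(f)\le\sum_v\mathbb E\operatorname{Var}_vf$, and Lemma 3 applies to the standard schedule as well. ■

## 6. Application to Phrase Decomposition Forests

For a one-to-one word alignment, the phrases are the common intervals of a permutation. We use their standard decomposition (Bergeron et al. 2008; Zhang, Gildea, and Chiang 2008). Phrases that overlap no other phrase, except by containment, form a tree. A node of this tree is **linear** if its children occur in the same order, or in exactly the reverse order, in the two languages. Every other phrase is a union of consecutive children of a linear node, and every such union is a phrase.

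**Corollary 1**
Consider the uniform distribution over trees in the phrase decomposition forest of a one-to-one alignment of $n\ge2$ words. Let $b$ be the largest number of children of a linear node, or $1$ if there is none. The top–down sampler mixes in at most $e^{O(\varphi(b))}\log n$ sweeps. If $b$ exceeds an absolute constant, its mixing time is at least $e^{\Omega(\varphi(b))}$.

**Proof**
For a union of two or more consecutive children of a linear node, the minimal hyperedges are the binary splits between those children. Every other forest node has a single incoming hyperedge. Hence each linear node with $b'$ children contributes a copy of $F_{b'}$, and its children occur in every tree.

When a variable in one copy is updated, the density factors from the other copies are the same for all alternatives, and they cancel. A sweep thus consists of independent sweeps on at most $n$ copies. The lower bound follows from Theorem 1. The upper bound follows from $\Gamma_b\le e^{O(\varphi(b))}$ and Lemma 3 with $\eta=1/(4n)$. ■

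## 7. Conclusion

For uniform binary bracketings, restricting Gibbs updates to the current tree raises the mixing time from polynomial to $\exp(\Theta(n\log\log n/\log n))$. A superpolynomial barrier remains even when the sampler starts in equilibrium. Redrawing the unused variables restores polynomial mixing.

These results do not contradict the experiments of Chung et al., which use nonuniform models and highly constrained forests. We have not shown that the time scale in Theorem 2 is tight, and we have not proved a lower bound for the start in which all variables are drawn from $U$. It would also be useful to know for which models over tree fragments the refreshed schedule remains fast.
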